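# Minimax Estimation of Weak Curvature and Plug-in Bandwidths for Densities with Curvature Kinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-in bandwidth rules require an estimate of the curvature functional $R(f'')=\int (f'')^2$. This paper determines its minimax rate of estimation for $C^{1,1}$ densities that are $s$-smooth except at $m$ unknown points where $f''$ may jump. The upper and lower bounds match up to constants for every $s>2$ and $m\ge1$, uniformly in the minimal distance between these kinks. For $s\ge3$ and unrestricted spacing, the rate is $n^{-(s-1)/(2s+1)}$ with one kink, $n^{-1/5}$ with two or three, and $(\log n/n)^{1/5}$ with four or more. Thus one kink rules out the root-$n$ rate at every finite smoothness, and four kinks are as costly as an arbitrary second derivative of bounded variation. The same rates govern estimation of the AMISE-optimal bandwidth. When two kinks may approach each other, no kernel U-statistic with a deterministic pilot improves on $n^{-2/11}$. The optimal estimator combines extrapolated U-statistics with a local selection of scales.

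**Keywords:** Kernel density estimation, weak curvature, quadratic functionals, minimax rates, plug-in bandwidth selection

**MSC 2020:** Primary 62G07, 62G20; secondary 62C20.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $\mathbb R$, and write $R(g)=\int g^2$. For a second-order kernel $K$ with second moment $\mu_2(K)\neq0$, the asymptotic mean integrated squared error (AMISE) of the kernel density estimator and its minimizer are

$$
\operatorname{AMISE}(h)=\frac{h^4}{4}\mu_2(K)^2R(f'')+\frac{R(K)}{nh},
\qquad
h_{\rm AMISE}=\Big\{\frac{R(K)}{\mu_2(K)^2R(f'')\,n}\Big\}^{1/5}.
\tag{1}
$$

Kabgani and Lotfian [8] derive (1) with $f''$ a weak derivative, and prove that a leave-one-out U-statistic estimates $R(f'')$ consistently. Each of their examples is infinitely differentiable except at one or two *curvature kinks*, that is, jumps of $f''$. This raises the question of what each kink costs. How does the attainable accuracy for $R(f'')$ depend on the number of kinks and on their spacing?

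Without kinks the answer is classical. Bickel and Ritov [1] showed that the optimal rate at smoothness $s>2$ is $n^{-1/2}+n^{-4(s-2)/(4s+1)}$; see also [9]. Root-$n$ bandwidth selectors are available for sufficiently smooth densities [6]. A jump in $f''$ limits the $L^2$ smoothness of $f$ to $5/2$, where the Bickel–Ritov exponent equals $2/11$. One might therefore expect the rate $n^{-2/11}$ for any number of kinks.

The actual rate has more structure. Suppose that $f$ has at most $m\ge1$ kinks at unknown positions, at least $\Delta\in[0,1]$ apart, and is $s$-smooth between them. We prove that the minimax root mean squared error for $R(f'')$ has order

$$
\begin{aligned}
\rho_n:={}&n^{-\frac{4(s-2)}{4s+1}}+n^{-\frac{s-1}{2s+1}}
+\mathbf 1_{\{m\ge2\}}\min\Big\{n^{-1/5},\frac1{\sqrt{n\Delta^3}}\Big\}\\
&+\mathbf 1_{\{m\ge4\}}\min\Big\{\Big(\frac{\log n}{n}\Big)^{1/5},\frac{\log n}{n\Delta^4}\Big\},
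\end{aligned}
\tag{2}
$$

where $1/0=\infty$. The constants do not depend on $\Delta$, which may vary with $n$.

The first term is the Bickel–Ritov term. The second arises because, at a kink, $R(f'')$ responds to first order to the value of $f'$. The third reflects the difficulty of separating the height of a narrow plateau in $f''$ from its width. The fourth appears because four kinks can form a compactly supported bump of unknown location. Table 1 lists the main cases.

**Table 1.** Minimax rates for $R(f'')$ when $s>17/4$. The last three rows hold for all $s\ge3$.

| Curvature kinks | Rate |
|---|---|
| None [1] | $n^{-1/2}$ |
| One, or several with fixed $\Delta>0$ | $n^{-(s-1)/(2s+1)}$ |
| Two or three, unrestricted spacing | $n^{-1/5}$ |
| Four or more, unrestricted spacing | $(\log n/n)^{1/5}$ |

The closest earlier work is that of van Es and Hoogstrate [4, 5], who analyze kernel estimators of such functionals, and plug-in selectors, for nonsmooth densities. Cai and Low [2] showed that thresholding improves on quadratic estimators of a quadratic functional over sparse orthosymmetric classes, and one of our three selection rules uses their idea. Shen, Han and Han [14] found a transition from $\log\log n$ to $\log n$ in the risk of estimating a free-knot spline. For quadratic splines it occurs between three and four knots, and our four-kink lower bound uses the same kind of bump. Duval and Schmisser [3] use inhomogeneous bandwidths to estimate a piecewise Hölder density itself. To our knowledge, the rates in the last three rows of Table 1, and the dependence on $\Delta$, have not been determined before.

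The paper establishes four results.

- The rate (2) is attainable and cannot be improved (Theorems 4.4 and 5.2).
- It is also the minimax relative error for $h_{\rm AMISE}$ (Corollary 6.1).
- U-statistics with a deterministic pilot cannot improve on $n^{-2/11}$ when $m\ge2$ and $\Delta=0$ (Proposition 6.2).
- The rate remains $(\log n/n)^{1/5}$ when $f''$ is only assumed to have bounded variation (Proposition 6.3).

Section 2 defines the classes. Section 3 decomposes $R(f'')$ over scales and locations. Sections 4 and 5 prove the upper and lower bounds, and Section 6 draws the consequences for plug-in rules. Section 7 contains examples, and Section 8 discusses the scope of the results.

## 2. Preliminaries

We write $g_b(x)=b^{-1}g(x/b)$, $g_b''=(g_b)''$ and $\tilde g(x)=g(-x)$. The Fourier transform is $\mathsf Fg(\xi)=\int e^{-i\xi x}g(x)\,dx$. For a set $S$, $|S|$ is its Lebesgue measure and $\|g\|_S^2=\int_S|g|^2$. We use the convention $x_+^0=\mathbf 1_{\{x\ge0\}}$.

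The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the parameters $s,m,M$ below. The sample size is assumed to exceed such a constant. Sums over scales $b$ or $B$ run over integer powers of two.

### 2.1 Densities with curvature kinks

Fix $s>2$, and put $\alpha=s-2$ and $N=\lceil\alpha\rceil$. For an interval $I$ and $k=\lceil s\rceil-1$, let

$$
\|f\|_{C^s(I)}=\max_{0\le j\le k}\sup_I|f^{(j)}|+\sup_{x\ne y\in I}\frac{|f^{(k)}(x)-f^{(k)}(y)|}{|x-y|^{s-k}}.
$$

**Definition 2.1 (Kinked densities).** The class $\mathcal D=\mathcal D(s,m,\Delta,M)$ consists of the densities $f\in C^{1,1}(\mathbb R)$ for which there is a set $T\subset[-M,M]$ such that

- (D1) $T$ has at most $m$ points, any two of which are at least $\Delta$ apart;
- (D2) $\|f\|_{C^s(I)}\le M/(1+x^2)$ for every $x$ and every open interval $I\subset(x-1,x+1)\setminus T$.

These densities are bounded by $M$ and have $f''\in L^2\cap L^\infty$. The jumps of $f''$ may be arbitrarily small, and higher derivatives may also jump on $T$. When $m=1$ the spacing plays no role, and we set $\Delta=1$.

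### 2.2 Three standard inequalities

First, Hoeffding's variance formula for $U=\{n(n-1)\}^{-1}\sum_{i\ne j}H(X_i,X_j)$ gives

$$
\operatorname{Var}U\lesssim \frac{\mathbb E\{\mathbb E(H\mid X_1)^2+\mathbb E(H\mid X_2)^2\}}n+\frac{\mathbb EH^2}{n^2},
\qquad H=H(X_1,X_2).
\tag{3}
$$

For symmetric $H$, it also gives $\operatorname{Var}U\ge 2n^{-2}\operatorname{Var}H$.

Second, let $Y_i$ be independent centered elements of a separable Hilbert space, with $\|Y_i\|\le a$ and $\sum\mathbb E\|Y_i\|^2\le\sigma^2$. The Bernstein form of [12, Theorem 3.4] states that

$$
\mathbb P\Big(\Big\|\sum Y_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\sigma^2+2at/3}\Big).
\tag{4}
$$

Third, let $p(\xi)=\sum_{j=1}^k z_je^{ia_j\xi}$ with $z_j\in\mathbb C$ and $a_j\in\mathbb R$. The Turán–Nazarov inequality [11] states that, for a bounded interval $I$ and a subset $E\subset I$ of positive measure,

$$
\sup_I|p|\le\big(C|I|/|E|\big)^{k-1}\sup_E|p|.
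\tag{5}
$$

Here $C$ is absolute, so the bound does not depend on the spacing of the $a_j$.

## 3. Weak Curvature across Scales

### 3.1 Extrapolated U-statistics

Let $L$ be the fourfold convolution of $\mathbf 1_{[-1/2,1/2]}$. It is a compactly supported $C^2$ function with $\mathsf FL(\xi)=\{\sin(\xi/2)/(\xi/2)\}^4$. With this pilot kernel, the U-statistic of [8] is

$$
\widehat R^U_b=\frac1{n(n-1)b^5}\sum_{i\ne j}(L''*L'')\Big(\frac{X_i-X_j}b\Big),
\qquad \mathbb E\widehat R_b^U=\|L_b*f''\|_2^2 .
$$

We combine several bandwidths, as in the generalized jackknife [13]. Kinks produce odd powers of $b$ in the bias, so both odd and even powers are eliminated. Let $c_0,\dots,c_{2N-1}$ solve the Vandermonde system

$$
\sum_jc_j2^{jk}=\mathbf 1_{\{k=0\}},\qquad 0\le k<2N,
$$

and set

$$
\widetilde R_b=\sum_jc_j\widehat R^U_{2^jb},\qquad R_b=\mathbb E\widetilde R_b,\qquad W=\sum_jc_j(L*L)_{2^j}.
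$$

Then $\widetilde R_b$ is the U-statistic with kernel $(W_b)^{(4)}(x-y)$, and $R_b\to R(f'')$ as $b\to0$. For $s\le3$ it equals $2\widehat R^U_b-\widehat R^U_{2b}$.

**Lemma 3.1 (Factorization of the increments).** There are finite real linear combinations $\psi,\phi$ of integer translates of $L$ with the following properties.

1. Both have vanishing moments of orders $0,\dots,N-1$.
2. With $u_b=\psi_b*f''$ and $v_b=\phi_b*f''$, we have $R_b-R_{2b}=\int u_bv_b$.
3. For $0\le k,l<N$, we have $\int(\psi*x_+^k)(\phi*x_+^l)=0$.

*Proof.* Put $d_j=c_j-c_{j-1}$, with $c_{-1}=c_{2N}=0$, and define $D(\xi)=\sum_jd_j\mathsf FL(2^j\xi)^2$. Then

$$
\sum_jd_j2^{jk}=(1-2^k)\sum_jc_j2^{jk}=0,\qquad 0\le k<2N,
\tag{6}
$$

so $D(\xi)=O(\xi^{2N})$ at the origin. Since $\mathsf FL(2\xi)=\cos^4(\xi/2)\,\mathsf FL(\xi)$, the function $D$ is $(\mathsf FL)^2$ times a real polynomial in $\cos\xi$. Hence

$$
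D=(2-2\cos\xi)^N\,\tau\,(\mathsf FL)^2
$$

for another such polynomial $\tau$. Define $\mathsf F\psi=(1-e^{-i\xi})^N\mathsf FL$ and $\mathsf F\phi=\tau\,\mathsf F\psi$. Property 1 is immediate. Property 2 follows from $D=\mathsf F\phi\,\overline{\mathsf F\psi}$ and Plancherel's theorem.

By property 1, $\psi*x_+^k$ has compact support and Fourier transform $k!\,\mathsf F\psi/(i\xi)^{k+1}$, and likewise for $\phi$. The integral in property 3 is therefore a multiple of $\int D(\xi)\xi^{-r}d\xi$, where $r=k+l+2\le2N$. This vanishes by symmetry for odd $r$. For even $r$, let $P$ be the Taylor polynomial of $(\mathsf FL)^2$ of degree $r-2$. Then $\{(\mathsf FL)^2-P\}\xi^{-r}$ is integrable, and two applications of (6) give

$$
\int\frac{D(\xi)}{\xi^r}\,d\xi
=\sum_jd_j\int\frac{\mathsf FL(2^j\xi)^2-P(2^j\xi)}{\xi^r}\,d\xi
=\sum_jd_j2^{j(r-1)}\int\frac{\mathsf FL(\xi)^2-P(\xi)}{\xi^r}\,d\xi=0.
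\qquad\square
$$

### 3.2 Local bias and variance

Fix $A\ge1$ such that $\psi,\phi,W$ are supported in $[-A,A]$, and consider $b\le1/(5A)$. Write $w_b=(u_b,v_b)$. A *cell* at scale $b$ is an interval $[kb,(k+1)b)$ with $k\in\mathbb Z$. Let $T_b$ be the union of the cells at distance at most $Ab$ from $T$. It consists of a bounded number of cells.

**Lemma 3.2 (Contribution of the kinks).** For $f\in\mathcal D$, we have $|w_b|\lesssim1$ everywhere and $|w_b(x)|\lesssim b^\alpha/(1+x^2)$ for $x\notin T_b$. In particular, $|\int_{T_b}u_bv_b|\lesssim b$. If $b\le\Delta/(5A)$, then

$$
\Big|\int_{T_b}u_bv_b\Big|\lesssim b^{s-1}.
$$

*Proof.* The pointwise bounds follow from the boundedness of $f''$, Taylor's theorem and the vanishing moments.

Let $b\le\Delta/(5A)$. Then $T_b$ is a disjoint union of intervals, one for each $a\in T$. The interval of $a$ contains $[a-Ab,a+Ab]$ and lies in $[a-2Ab,a+2Ab]$. One-sided Taylor expansions give $f''=P+O(b^\alpha)$ on $[a-3Ab,a+3Ab]$. Here $P$ is a linear combination, with bounded coefficients, of $(x-a)^k$ and $(x-a)_+^k$ for $0\le k<N$.

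The functions $\psi_b*P$ and $\phi_b*P$ are bounded and vanish outside $[a-Ab,a+Ab]$. They are orthogonal by Lemma 3.1. On the interval of $a$, they differ from $u_b$ and $v_b$ by $O(b^\alpha)$. This interval therefore contributes $O(b^{\alpha+1})$. $\square$

For a union $S$ of cells, an unbiased estimator of $\int_Su_bv_b$ is

$$
\widehat q_b(S)=\frac1{n(n-1)}\sum_{i\ne j}\int_S\psi_b''(x-X_i)\,\phi_b''(x-X_j)\,dx .
$$

**Lemma 3.3 (Variance bounds).** For $f\in\mathcal D$ and deterministic $S$,

$$
\operatorname{Var}\widehat q_b(S)\lesssim\frac{\|w_b\|_S^2}{nb^4}+\frac{\min(1,|S|)}{n^2b^9},
\qquad
\operatorname{Var}\widetilde R_b\lesssim\frac{b+b^{2\alpha}}{nb^4}+\frac1{n^2b^9}.
$$

*Proof.* We apply (3). The kernel $H(y,z)$ of $\widehat q_b(S)$ is $O(b^{-5})$. It vanishes unless $|y-z|\le2Ab$ and $\operatorname{dist}(y,S)\le Ab$. Since $f$ is bounded, $\mathbb EH^2\lesssim b^{-9}\min(1,|S|)$. One projection of $H$ is $y\mapsto\int_S\psi_b''(x-y)v_b(x)\,dx$. By Young's inequality its $L^2$ norm is $O(b^{-2}\|v_b\|_S)$. The other projection is bounded in the same way.

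For $\widetilde R_b$, the second moment of the kernel is $O(b^{-9})$ and the projection is $W_b''*f''$. This function is $O(b^{-2})$ on $T_b$. Since $\int W''=0$, it is $O\{b^{\min(\alpha,1)-2}/(1+x^2)\}$ elsewhere. Its squared $L^2$ norm is thus $O\{b^{-4}(b+b^{2\alpha})\}$. $\square$

## 4. A Rate-Optimal Curvature Estimator

### 4.1 Choice of scales

Let $\lambda=1$ for $m\le3$ and $\lambda=\log n$ for $m\ge4$. Write $[x]$ for the largest integer power of two not exceeding $x$, and set

$$
\beta=\big[n^{-2/(4s+1)}\big],\qquad b_*=\big[n^{-1/(2s+1)}\big],\qquad
\ell=\min\Big\{b_*,\ \Big[\max\Big\{\frac\Delta{5A},\Big(\frac\lambda n\Big)^{1/5}\Big\}\Big]\Big\}.
$$

The estimator will work at resolution $\ell$ near the kinks and at resolution $\beta$ elsewhere. Either may be the finer one.

**Lemma 4.1 (Deterministic error terms).** We have

$$
\frac1{n\beta^{9/2}}\asymp\beta^{2\alpha}\lesssim\rho_n,
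\qquad
\ell^{s-1}+\frac1{\sqrt{n\ell^3}}+\frac\lambda{n\ell^4}\lesssim\rho_n .
\tag{7}
$$

Moreover, for $f\in\mathcal D$ and dyadic $B\le\ell$,

$$
\sum_{b<\ell}\Big|\int_{T_b}u_bv_b\Big|\lesssim\rho_n,
\qquad
|R_B-R(f'')|\lesssim\rho_n+B^{2\alpha}.
\tag{8}
$$

*Proof.* The assertions about $\beta$, and the bound $\ell^{s-1}\le b_*^{s-1}\le\rho_n$, follow from the definitions. If $\ell=b_*$, the other two terms in (7) have orders $b_*^{s-1}$ and $\lambda b_*^{2s-3}\lesssim b_*^{s-1}$.

If $\ell<b_*$, then $m\ge2$ and $\ell\asymp\max\{\Delta,(\lambda/n)^{1/5}\}$. Thus $(n\ell^3)^{-1/2}$ is at most a multiple of the third term of (2). For $m\ge4$, the quantity $\lambda/(n\ell^4)$ has the order of the fourth term. For $m\le3$, it is $O\{(n\ell^3)^{-1/2}\}$ because $n\ell^5\gtrsim1$.

If $\ell\le\Delta/(5A)$, Lemma 3.2 bounds the sum in (8) by $C\ell^{s-1}$. Otherwise $\ell^5\le\lambda/n$, and the lemma bounds it by $C\ell\le C\lambda/(n\ell^4)$. Finally, $R(f'')-R_B=\sum_{b<B}\int u_bv_b$, and the complement of $T_b$ contributes $O(b^{2\alpha})$ to each term. $\square$

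### 4.2 Local signal strength

In this subsection $s\le3$, so $N=1$. Let $J_a$ be the jump of $f''$ at $a\in T$, and let $\Psi,\Phi$ be the compactly supported primitives of $\psi,\phi$. The part of $w_b$ due to the jumps is

$$
w_b^J(x)=\sum_{a\in T}J_a\,(\Psi,\Phi)\Big(\frac{x-a}b\Big),
$$

which vanishes outside $T_b$. The function $f''-\sum_aJ_a\mathbf 1_{[a,\infty)}$ is continuous. By (D2), its increment between $x$ and $y$ is $O\{|x-y|^\alpha/(1+x^2)\}$ when $|x-y|<1$. Therefore

$$
|w_b(x)-w_b^J(x)|\lesssim b^\alpha/(1+x^2),\qquad x\in\mathbb R .
\tag{9}
$$

Splitting the data changes $\rho_n$ by a bounded factor, so we may assume that an independent sample $X_1',\dots,X_n'$ is available. For an interval $I$, put

$$
\widehat w_b(x)=\frac1n\sum_i(\psi_b'',\phi_b'')(x-X_i'),\qquad
\widehat Z_b(I)=\sqrt{nb^4}\,\|\widehat w_b\|_I,\qquad
Z_b(I)=\sqrt{nb^4}\,\|w_b^J\|_I .
$$

Let $\kappa=8A+1$. For a cell $I$ with center $x_I$, write $I^B=[x_I-\kappa B,\,x_I+\kappa B]$.

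**Lemma 4.2 (Concentration).** If $n^{-1/3}\le b\le b_*$ and $|I|\le2\kappa b$, then

$$
\mathbb P\big(|\widehat Z_b(I)-Z_b(I)|\ge t\big)\le C\exp\{-c\min(t^2,tn^{1/3})\},\qquad t>0.
$$

*Proof.* Apply (4) in $L^2(I;\mathbb R^2)$ to $Y_i=b^2n^{-1/2}\{(\psi_b'',\phi_b'')(\cdot-X_i')-w_b\}$. These satisfy

$$
\|Y_i\|\lesssim(nb)^{-1/2}\le n^{-1/3},\qquad \sum_i\mathbb E\|Y_i\|^2\lesssim b^4|I|b^{-5}\lesssim1 .
$$

By (9), $\sqrt{nb^4}\|w_b-w_b^J\|_I\lesssim\sqrt{nb^{2s+1}}\le1$. This bounded term is absorbed into the constants. $\square$

The next lemma is what separates three kinks from four. With at most three, a signal present at a fine scale grows at every coarser scale, whatever the positions and signs of the jumps.

**Lemma 4.3 (Growth across scales).** If $m\le3$, there is $\gamma>0$ such that, for every cell $I$ at scale $b$ and every $B\ge b$,

$$
Z_B(I^B)\ge\gamma\sqrt{B/b}\;Z_b(I).
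$$

*Proof.* Put $r_k=(A+1+2Ak)B$. One of the four sets $\{x:r_k<|x-x_I|\le r_{k+1}\}$, $0\le k\le3$, contains no point of $T$. For this $k$, let

$$
T'=\{a\in T:|a-x_I|\le r_k\},\qquad U^t(x)=\sum_{a\in T'}J_a\Psi\Big(\frac{x-a}t\Big).
$$

The function $U^B$ is supported in $\{|x-x_I|\le r_k+AB\}\subset I^B$. On that set it agrees with the first component of $w_B^J$. Also, only points of $T'$ contribute to $w_b^J$ on $I$, and $\mathsf F\Phi=\tau\,\mathsf F\Psi$ with $\tau$ bounded. Hence

$$
\|w_B^J\|_{I^B}\ge\|U^B\|_2,\qquad \|w_b^J\|_I\lesssim\|U^b\|_2 .
$$

Let $p(\xi)=\sum_{a\in T'}J_ae^{-ia\xi/B}$ and $\sigma^2=\int_{-1}^1|p|^2$. The set $\{|\xi|\le1:|p(\xi)|\le\sigma\}$ has measure at least one. Since $p$ has at most three terms, (5) gives $|p(\xi)|\lesssim\sigma\max(1,\xi^2)$ for all $\xi$. By Plancherel's theorem,

$$
\|U^t\|_2^2=\frac t{2\pi}\int\Big|\frac{\sin(\xi/2)}{\xi/2}\Big|^{10}\,|p(B\xi/t)|^2\,d\xi .
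$$

It follows that $\|U^B\|_2^2\gtrsim B\sigma^2$ and $\|U^b\|_2^2\lesssim b(B/b)^4\sigma^2$. Thus $B^4\|U^B\|_2^2\gtrsim(B/b)\,b^4\|U^b\|_2^2$, which proves the lemma. $\square$

### 4.3 The estimator and its risk

Let $\mathcal I_b$ be the family of cells at scale $b$ that meet $[-M-1,M+1]$. It includes all cells of $T_b$. Let $t_n=C_0\sqrt{\log n}$, and let $\Omega$ be the event that

$$
|\widehat Z_b(I)-Z_b(I)|\le t_n\quad\text{for all dyadic }b\in[n^{-1/3},b_*]\text{ and all }I\in\mathcal I_b .
$$

By Lemma 4.2, we can fix $C_0$ so that $\mathbb P(\Omega^c)\lesssim n^{-2}$.

> **Algorithm 1: Curvature estimator.**
>
> **Input:** the two samples and $s,m,\Delta,M$.
>
> For $s>3$, return $\widetilde R_\ell$ if $\ell\ge n^{-1/6}$. If $\ell<n^{-1/6}$, restart with $(s,M)$ replaced by $(3,2M)$.
>
> For $s\le3$, choose a set $S_b$ for each dyadic $b$ with $\min(\ell,\beta)\le b<\max(\ell,\beta)$, using the applicable rule.
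>
> 1. If $\ell>\beta$, remove from $\mathbb R$ the cells $I\in\mathcal I_b$ with $\widehat Z_b(I)>2t_n$.
> 2. If $\ell<\beta$ and $m\ge4$, take the union of the cells $I\in\mathcal I_b$ with $\widehat Z_b(I)>2t_n$.
> 3. If $\ell<\beta$ and $m\le3$, take the union of the cells $I\in\mathcal I_b$ for which $\widehat Z_B(I^B)\ge\sqrt{B/b}$ at every dyadic $B\in[b,b_*]$.
>
> Return $\widehat R=\widetilde R_{\max(\ell,\beta)}+\sum_b\widehat q_b(S_b)$.

Rule 1 discards large local terms. Around an isolated kink these terms nearly cancel in expectation, but they still add variance. Rule 2 keeps large terms, in the manner of [2]. Rule 3 follows a singularity across scales, an idea familiar from wavelet analysis [10]. Its thresholds contain no logarithm.

**Theorem 4.4 (Upper bound).** For $s>2$, $m\ge1$ and $\Delta\in[0,1]$,

$$
\sup_{f\in\mathcal D}\mathbb E_f\{\widehat R-R(f'')\}^2\le C\rho_n^2 .
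$$

*Proof.* Steps 1–4 treat $s\le3$.

*Step 1: Reduction to one scale.* By (7) and (8), $|R_{\min(\ell,\beta)}-R(f'')|\lesssim\rho_n$. By Lemma 3.3, the standard deviation of $\widetilde R_{\max(\ell,\beta)}$ is at most a multiple of

$$
\frac1{\sqrt{n\ell^3}}+\frac{\beta^\alpha}{\sqrt{n\beta^4}}+\frac1{n\beta^{9/2}}\lesssim\rho_n .
$$

Here the middle term is bounded by $\beta^{2\alpha}+1/(n\beta^4)$. Put $e_b=\widehat q_b(S_b)-\int u_bv_b$. By Lemma 3.1 and Minkowski's inequality, it remains to prove

$$
\sum_b(\mathbb Ee_b^2)^{1/2}\lesssim\rho_n .
\tag{10}
$$

The set $S_b$ depends only on the second sample, so Lemma 3.3 yields

$$
\mathbb E(e_b^2\mid X')\lesssim\Big(\int_{S_b^c}u_bv_b\Big)^2+\frac{\|w_b\|_{S_b}^2}{nb^4}+\frac{\min(1,|S_b|)}{n^2b^9}.
\tag{11}
$$

All scales used satisfy $n^{-2/9}\lesssim b\le b_*$. The right side of (11) is therefore bounded, and $\Omega^c$ contributes only $O(n^{-1}\log n)$ to (10).

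*Step 2: Rule 1.* On $\Omega$, every removed cell has $Z_b(I)>0$ and so lies in $T_b$. Every retained cell has $Z_b(I)\le3t_n$. By (9) and the inequality $b^{2\alpha+1}\le1/(nb^4)$,

$$
\|w_b\|^2_{S_b\cap T_b}\lesssim\frac{\log n}{nb^4},\qquad
\|w_b\|_{S_b}^2\lesssim b^{2\alpha}+\frac{\log n}{nb^4}.
$$

Write $\int_{S_b^c}=\int_{T_b}-\int_{S_b\cap T_b}$. On $\Omega$, the square root of (11) is then at most a multiple of

$$
\Big|\int_{T_b}u_bv_b\Big|+\frac{\log n}{nb^4}+\frac{b^\alpha}{\sqrt{nb^4}}+\frac1{nb^{9/2}} .
$$

We sum over $\beta\le b<\ell$. The first term is controlled by (8). The others form geometric sums dominated by their values at $b=\beta$, which are $O(\rho_n)$.

*Step 3: Rule 2.* For any set $S_b$, we have $\|w_b\|_{S_b}^2\lesssim|S_b|$ and, by (9),

$$
\Big|\int_{S_b^c}u_bv_b\Big|\lesssim b^{2\alpha}+\frac1{nb^4}\sum_{I\subset T_b\setminus S_b}Z_b(I)^2 .
\tag{12}
$$

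On $\Omega$, Rule 2 gives $S_b\subset T_b$, so $|S_b|\lesssim b$. Each omitted cell has $Z_b(I)\le3t_n$. Thus (11) gives

$$
(\mathbb Ee_b^2)^{1/2}\lesssim b^{2\alpha}+\frac\lambda{nb^4}+\frac1{\sqrt{nb^3}} .
\tag{13}
$$

Summing over $\ell\le b<\beta$ and using (7) proves (10).

*Step 4: Rule 3.* We claim that

$$
\mathbb E|S_b|\lesssim b,\qquad
\mathbb E\big\{Z_b(I)^4\mathbf 1_{\{I\not\subset S_b\}}\big\}\lesssim1\quad(I\in\mathcal I_b).
\tag{14}
$$

Together with (11) and (12), these bounds give (13) with $\lambda=1$, and hence (10).

For $I\in\mathcal I_b$, let $B(I)$ be the largest dyadic $B\in[b,b_*]$ such that $\operatorname{dist}(x_I,T)>(\kappa+A)B$. It exists for all but a bounded number of cells. If $B=B(I)$, then $Z_B(I^B)=0$. By Lemma 4.2, the cell is selected with probability at most $Ce^{-c\sqrt{B/b}}$. There are $O(B/b)$ cells with $B(I)=B<b_*$, and $O(1/b)$ cells in total. Therefore

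$$
\frac{\mathbb E|S_b|}b\lesssim1+\sum_{k\ge0}2^ke^{-c2^{k/2}}+\frac1be^{-c\sqrt{b_*/\beta}}\lesssim1,
$$

because $b_*/\beta\asymp n^{1/\{(2s+1)(4s+1)\}}$.

For the second claim, put $z=Z_b(I)$. We may suppose that $z\ge2/\gamma$. If $I$ is omitted, Lemma 4.3 shows that

$$
|\widehat Z_B(I^B)-Z_B(I^B)|\ge\tfrac12\gamma z\sqrt{B/b}
$$

for some dyadic $B\in[b,b_*]$. This has probability at most $C\sum_{k\ge0}e^{-cz2^{k/2}}\lesssim z^{-4}$, which proves (14).

*Step 5: The case $s>3$.* Suppose first that $\ell\ge n^{-1/6}$. Since $2\alpha\ge s-1$, Lemma 4.1 shows that the bias of $\widetilde R_\ell$ is $O(\rho_n)$. By Lemma 3.3 and (7), its variance is $O\{1/(n\ell^3)\}=O(\rho_n^2)$.

If $\ell<n^{-1/6}$, then (7) implies $\rho_n\gtrsim n^{-1/4}$. We have $\mathcal D(s,m,\Delta,M)\subset\mathcal D(3,m,\Delta,2M)$. At smoothness three, the first two terms of (2) are $n^{-4/13}$ and $n^{-2/7}$, both smaller than $n^{-1/4}$. The other terms do not depend on $s$. The result for $s=3$ therefore completes the proof. $\square$

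## 5. Minimax Lower Bounds

We use the standard comparison of a simple hypothesis with a mixture; see [7].

**Lemma 5.1 (Reduction to testing).** Let $f$ and $f_1,\dots,f_\nu$ belong to a class of densities. Suppose that each $f_j$ vanishes where $f$ does, that $|R(f_j'')-R(f'')|\ge2r$ for all $j$, and that

$$
\frac1{\nu^2}\sum_{j,k}\exp\Big\{n\int\frac{(f_j-f)(f_k-f)}f\Big\}\le C_1.
\tag{15}
$$

Then every estimator of the curvature has maximal mean squared error at least $r^2/(4C_1)$ on the class.

*Proof.* Let $P_0$ be the law of the sample under $f$, and let $P_1$ be the average of its laws under the $f_j$. Since $1+x\le e^x$, condition (15) gives $1\le\int(dP_1/dP_0)^2dP_0\le C_1$. Let $E$ be the event that the estimator differs from $R(f'')$ by at least $r$. If $P_0(E)\ge1/(4C_1)$, the conclusion holds at $f$. Otherwise $P_1(E)\le1/2$ by the Cauchy–Schwarz inequality, and it holds at some $f_j$. $\square$

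We fix four functions for the constructions.

- $f_0$ is a smooth compactly supported density equal to $1/4$ on $[-1,1]$.
- $\omega\in C_c^\infty(-1/2,1/2)$ satisfies $\int\omega=0$ and $\omega'(0)=-1$.
- $\Gamma$ is supported in $[-1/4,1/4]$, is smooth away from zero, and equals $x_+^2/2$ on some interval $[-2\eta,2\eta]$. It satisfies $\int\Gamma=0$ and $\|\Gamma\|_\infty\le1/16$.
- $\Lambda$ is the threefold convolution of $\mathbf 1_{[0,1]}$. It has integral one and $0\le\Lambda\le1$. Its second derivative equals $1,-2,1$ on the three unit intervals of $[0,3]$.

**Theorem 5.2 (Lower bound).** There is $M_0(s)$ such that, for $M\ge M_0(s)$, $m\ge1$ and $\Delta\in[0,1]$,

$$
\inf_{\widehat R}\sup_{f\in\mathcal D}\mathbb E_f\{\widehat R-R(f'')\}^2\ge c\rho_n^2 .
$$

*Proof.* It suffices to treat the four terms of (2) separately. All densities below have a common compact support and are at least $1/8$ on $[-1,1]$. Their $C^s$ norms between kinks are uniformly bounded, so they satisfy (D2) once $M\ge M_0(s)$.

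*Step 1: No kinks.* This is the classical construction for the Bickel–Ritov rate. For $\epsilon\in\{-1,1\}^{\lfloor1/(2\beta)\rfloor}$, compare $f_0$ with

$$
f_\epsilon(x)=f_0(x)+\beta^s\sum_k\epsilon_k\,\omega(x/\beta-k).
$$

The increase in curvature has order $\beta^{2s-4}$. The left side of (15) equals

$$
\cosh\{4n\beta^{2s+1}R(\omega)\}^{\lfloor1/(2\beta)\rfloor}\le\exp(Cn^2\beta^{4s+1})\lesssim1 .
$$

Lemma 5.1 gives the first term.

*Step 2: One kink.* Compare $f=f_0+\Gamma$ with $f_1=f+b_*^s\omega(\cdot/b_*)$. We have $n\int(f_1-f)^2/f\lesssim nb_*^{2s+1}\le1$. Near zero, $f''=\mathbf 1_{[0,\infty)}$, so

$$
R(f_1'')-R(f'')\ge2b_*^{s-2}\int_0^\infty\omega''(x/b_*)\,dx=2b_*^{s-1}.
$$

This gives the second term.

*Step 3: Two kinks.* Let $\delta=\max(\Delta,n^{-1/5})$, so that the third term is $(n\delta^3)^{-1/2}$. If $\delta>b_*$, it is covered by Step 2. Otherwise define

$$
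f_\theta(x)=f_0(x)+\frac{\Gamma(x+\theta\delta)-\Gamma(x-\theta\delta)}\theta,\qquad1\le\theta\le2 .
$$

This density has two kinks, at distance $2\theta\delta\ge\Delta$.

On $[-\eta,\eta]$ we have $f_\theta''=\theta^{-1}\mathbf 1_{(-\theta\delta,\theta\delta)}$. For $|x|\le2\delta$, we have $\partial_\theta f_\theta=O(\delta^2)$. For $2\delta\le|x|\le\eta$, the difference $f_\theta-f_0=2\delta x_+$ does not depend on $\theta$. For $|x|>\eta$,

$$
\partial_\theta f_\theta(x)=\delta^2\int_{-1}^1t\,\Gamma''(x+t\theta\delta)\,dt=O(\delta^3),
$$

and similarly $\partial_\theta f_\theta''=O(\delta^3)$. Consequently,

$$
\|\partial_\theta f_\theta\|_2\lesssim\delta^{5/2},\qquad
\frac d{d\theta}R(f_\theta'')=-\frac{2\delta}{\theta^2}+O(\delta^3).
$$

Compare $\theta=1$ with $\theta=1+(n\delta^5)^{-1/2}\le2$. Condition (15) holds, and the curvatures differ by at least $c\,\delta(n\delta^5)^{-1/2}=c(n\delta^3)^{-1/2}$.

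*Step 4: Four kinks.* Now let $\delta=\max\{\Delta,(\log n/n)^{1/5}\}$, so that the fourth term is $\log n/(n\delta^4)$. If $\delta>n^{-1/6}$, it is dominated by the third term. Otherwise put $a=\{\log n/(24n\delta^5)\}^{1/2}\le1$ and $\nu=\lfloor1/(3\delta)\rfloor$. For $1\le k\le\nu$, define

$$
p_k(x)=a\delta^2\Lambda\{x/\delta-3(k-1)\},\qquad f_k=(1-a\delta^3)f_0+p_k .
$$

Each $f_k$ is a density with four kinks at spacing $\delta\ge\Delta$. The $p_k$ have nonoverlapping supports in $[0,1]$, and

$$
\int\frac{(f_j-f_0)(f_k-f_0)}{f_0}=4\int p_jp_k-a^2\delta^6\le4a^2\delta^5\,\mathbf 1_{\{j=k\}} .
$$

The left side of (15) is thus at most $1+n^{1/6}/\nu\lesssim1$. Finally, $\delta^2/a\lesssim n^{-1/4}$, so

$$
R(f_k'')-R(f_0'')=6a^2\delta+O(a\delta^3)\gtrsim\frac{\log n}{n\delta^4}.
$$

Lemma 5.1 gives the fourth term. $\square$

## 6. Consequences for Plug-In Bandwidth Selection

Throughout this section $M$ is sufficiently large, and constants may also depend on $K$.

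### 6.1 The oracle bandwidth

**Corollary 6.1 (Optimal rate of oracle equivalence).** With infima over all data-driven bandwidths,

$$
\inf_{\widehat h}\sup_{f\in\mathcal D}\mathbb E_f\Big(\frac{\widehat h}{h_{\rm AMISE}}-1\Big)^2
\asymp
\inf_{\widehat h}\sup_{f\in\mathcal D}\mathbb E_f\Big\{\frac{\operatorname{AMISE}(\widehat h)}{\operatorname{AMISE}(h_{\rm AMISE})}-1\Big\}
\asymp\rho_n^2 .
$$

*Proof.* By (D2), $f$ gives mass at least $1/2$ to $[-4M,4M]$, so $R(f)\ge1/(32M)$. Since $|\mathsf Ff|\le1$, Plancherel's theorem gives $R(f)\le t/\pi+t^{-4}R(f'')$ for all $t>0$. Together with (D2), this places $R(f'')$ in a fixed interval $[r_0,r_1]\subset(0,\infty)$.

At $h=a\,h_{\rm AMISE}$, the two losses are $(a-1)^2$ and $(a^4+4/a)/5-1$. Both decrease on $(0,1]$ and increase on $[1,\infty)$, and they are comparable on compact subsets of $(0,\infty)$. We may therefore restrict attention to bandwidths obtained from (1) with a curvature estimate in $[r_0,r_1]$. On this interval, $r\mapsto r^{-1/5}$ is bi-Lipschitz. Theorem 5.2 gives the lower bounds. Theorem 4.4, with $\widehat R$ projected onto $[r_0,r_1]$, gives the upper bounds. $\square$

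### 6.2 Position relative to standard curvature estimators

For a bounded even function $G$, which may depend on $n$, let

$$
U_G=\frac1{n(n-1)}\sum_{i\ne j}G(X_i-X_j).
$$

This form includes the U-statistic of [8] with any deterministic pilot kernel and bandwidth. It also includes the versions with diagonal terms or with extrapolation.

**Proposition 6.2 (Limit of deterministic pilots).** Let $s>2$, $m\ge2$ and $\Delta=0$. For every such $G$,

$$
\sup_{f\in\mathcal D}\mathbb E_f\{U_G-R(f'')\}^2\ge cn^{-4/11}.
$$

*Proof.* Denote the supremum by $\varepsilon^2$. The bias at $f$ is $Q(f)$, where

$$
Q(g)=\int G\cdot(g*\tilde g)-(g*\tilde g)^{(4)}(0).
$$

For small $t$, put $g^t=\Gamma-\Gamma(\cdot-t)$. The densities $f_0$ and $f_0\pm g^t$ belong to $\mathcal D$, so the parallelogram identity gives $|Q(g^t)|\le2\varepsilon$.

Let $\delta=n^{-2/11}$ and $p=\Gamma-3\Gamma(\cdot-\delta)+3\Gamma(\cdot-2\delta)-\Gamma(\cdot-3\delta)$. The form $Q(g)$ is linear in $|\mathsf Fg|^2$, and

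$$
(2-2\cos x)^3=15(2-2\cos x)-6(2-2\cos2x)+(2-2\cos3x).
$$

Hence $Q(p)=15Q(g^\delta)-6Q(g^{2\delta})+Q(g^{3\delta})$, and $|Q(p)|\le44\varepsilon$.

The function $p$ equals $\delta^2\Lambda(\cdot/\delta)$ on $[-\eta,\eta]$ and is $O(\delta^3)$ elsewhere. Thus

$$
R(p'')\ge6\delta,\qquad\|p*\tilde p\|_2\le\|p\|_1\|p\|_2\lesssim\delta^{11/2}=n^{-1}.
$$

Moreover, $p*\tilde p$ has integral zero and is supported in $[-1,1]$. Under $f_0$, the density of $X_1-X_2$ is at least $1/16$ on this interval. With $\bar G=\mathbb E_{f_0}G(X_1-X_2)$, the variance lower bound following (3) gives $\|G-\bar G\|_{[-1,1]}\lesssim n\varepsilon$. Therefore

$$
6\delta\le|Q(p)|+\Big|\int(G-\bar G)(p*\tilde p)\Big|\lesssim\varepsilon.\qquad\square
$$

For $s\ge5/2$, Lemmas 3.2 and 3.3 show that $\widetilde R_b$ with $b=[n^{-2/11}]$ attains this bound. For every $s>5/2$, Algorithm 1 improves on it by a power of $n$.

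### 6.3 Curvature of bounded variation

**Proposition 6.3 (Arbitrarily many kinks).** Let $\mathcal V$ be the class of densities in $C^{1,1}(\mathbb R)$ that are supported in $[-M,M]$ and whose second derivative has total variation at most $M$. The minimax root mean squared error for $R(f'')$ on $\mathcal V$ has order $(\log n/n)^{1/5}$.

*Proof.* The densities in Step 4 of Theorem 5.2 belong to $\mathcal V$, which gives the lower bound.

For the upper bound, use Algorithm 1 with $(s,m,\Delta)=(3,4,0)$. Then $\ell\asymp(\log n/n)^{1/5}$ and Rule 2 applies. Set $w_b^J=w_b$. Lemma 4.2 and (11) remain valid, since they now require only a uniform bound on $f$. With $\mu=df''$,

$$
|w_b(x)|+b^2|W_b''*f''(x)|\lesssim|\mu|([x-Ab,x+Ab]).
$$

It follows that

$$
\|w_b\|_2^2\lesssim b,\qquad\|W_b''*f''\|_2^2\lesssim b^{-3},\qquad\sum_IZ_b(I)\lesssim\sqrt{nb^5}.
$$

The first bound gives $|R_\ell-R(f'')|\lesssim\ell$. The second, with (3), gives $\operatorname{Var}\widetilde R_\beta\lesssim\ell^2$. On $\Omega$, the third gives

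$$
\sum_{I\not\subset S_b}Z_b(I)^2\lesssim t_n\sqrt{nb^5},\qquad|S_b|\lesssim b\sqrt{nb^5}\lesssim nb^6\qquad(b\ge\ell).
$$

By (11), $(\mathbb Ee_b^2)^{1/2}\lesssim t_n(nb^3)^{-1/2}$. The sum of these bounds over $b\ge\ell$ is $O(\ell)$. $\square$

## 7. Examples

**Example 7.1 (The kinked Gaussian density).** The simulations in [8] use

$$
f(x)=\frac{e^{-x^2/2}}{\sqrt{2\pi}}\Big(1+\frac{x|x|}{2(1+x^2)}\Big),
$$

with a Gaussian pilot kernel and $b=n^{-1/6}$. Here $f''$ has one jump, of size $J=\sqrt{2/\pi}$, and $\|f''(\cdot+t)-f''\|_2^2=J^2|t|+O(t^2)$. With $Y$ standard normal, the bias of their U-statistic is

$$
-\tfrac12\,\mathbb E\|f''(\cdot+\sqrt2\,bY)-f''\|_2^2=-\frac{J^2b}{\sqrt\pi}+O(b^2).
$$

Since $f''$ has bounded variation, (3) bounds the variance by $C(n^{-1}b^{-3}+n^{-2}b^{-9})=O(n^{-1/2})$. The resulting plug-in bandwidth therefore satisfies

$$
n^{1/6}\Big(\frac{\widehat h}{h_{\rm AMISE}}-1\Big)\xrightarrow{p}\frac{J^2}{5\sqrt\pi\,R(f'')}\approx0.22 .
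$$

This agrees qualitatively with the slowly decreasing oversmoothing reported there.

The same density belongs to $\mathcal D(s,1,1,M)$ for every $s$, with $M$ depending on $s$. Hence, for every $\epsilon>0$, an extrapolated U-statistic achieves relative error $O_p(n^{-1/2+\epsilon})$ without locating the kink. The same conclusion holds for the other three examples in [8, Section 9].

**Example 7.2 (Approaching kinks).** Let $s\ge3$, $m\ge2$ and $\Delta=n^{-\theta}$. For $0\le\theta\le1/(2s+1)$, the rate is that of a single kink. For $1/(2s+1)\le\theta<1/5$, it is $n^{-(1-3\theta)/2}$. For $\theta\ge1/5$, the spacing condition no longer improves the rate.

**Example 7.3 (Moderate smoothness).** With one kink, the Bickel–Ritov rate is retained exactly when $s\le(9+\sqrt{193})/8\approx2.86$, the point at which the first two exponents in (2) agree. With unrestricted spacing, it is retained exactly when $s\le41/16$ for two or three kinks, and exactly when $s<41/16$ for four or more.

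## 8. Discussion

Curvature kinks leave the AMISE formula unchanged, but they alter the accuracy with which its unknown constant can be estimated. The rate changes at the first, second and fourth kink, and at no other finite number. For separated kinks and $s\ge3$, extrapolating the usual U-statistic is enough. When kinks may merge and $s>5/2$, no deterministic pilot is rate-optimal.

The estimator uses $s$, $m$, $\Delta$ and $M$, and adaptation to these quantities is not treated here. Its constants were chosen for the proofs, and no finite-sample advantage is claimed. Corollary 6.1 concerns the AMISE oracle; the exact MISE minimizer is a different target at this precision and would need a separate analysis.
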